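\pdfoutput=1
\documentclass[11pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{algorithmic}
\usepackage{algorithm}
\usepackage[margin=1in]{geometry}

\newtheorem{defs}{Definition}
\newtheorem{lem}{Lemma}[section]
\newtheorem{thm}[lem]{Theorem}
\newtheorem{fact}[lem]{Fact}

\title{Competitive Algorithms for Scheduling Replicated\\ Crowdsourcing Tasks in Mobile Social Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper asks whether a requester in a mobile social network can make up for not knowing future contacts by giving the same task to several crowd workers. The $m$ workers have equal speed and do not communicate, and copies are never cancelled. The expected total weighted completion time is compared with that of an omniscient scheduler that knows all contact times. First, for contact times that are independent across workers, with arbitrary known distributions of finite mean, we give a randomized algorithm with competitive ratio $4$. No smaller constant holds for this whole class, even with identically distributed workers and unit tasks. Next, for exponential meeting and feedback times with known rates and at most $r$ copies of each task, we prove that the best online ratio is $\Theta(1+\sqrt{m}/r)$. In that model the best ratio without replication is therefore $\Theta(\sqrt m)$, whereas $O(\sqrt{m\log(2/\epsilon)})$ copies suffice for the ratio $4+\epsilon$. Finally, for unknown or correlated contact times and unrestricted copies, the best ratio lies between $H_m-2$ and $\max\{2,H_m\}$, where $H_m$ is the $m$th harmonic number.

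\medskip
\noindent\textbf{Key words:} Mobile Crowdsourcing, Task Replication, Online Algorithm, Prophet Inequality, Mobile Social Network
\end{abstract}

\section{Introduction}\label{sec:intro}
The phones carried by a group of acquaintances can together do far more sensing and computing than any one of them. In crowdsourcing over a mobile social network (MSN), a requester $u_0$ draws on this capacity without a central platform. It hands tasks to a crowd worker $u_j$, $1\le j\le m$, when the two happen to meet, and it collects the results at a later meeting. Every task thus suffers two random delays, and the second is still unknown when the task is handed over.

Online algorithms for this model are measured against an omniscient scheduler that knows all these delays in advance~\cite{Zhang2025,Chen2025}. The algorithms give every task to exactly one worker. However, a sensing or computing request can be copied, and the requester can use whichever result comes back first. Copies have a price. The workers cannot talk to each other, so a useless copy is executed in full and delays every task behind it.

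This paper studies the following question: \emph{can replication replace knowledge of the future contacts, and how many copies does it take?} For the total weighted completion time and workers of equal speed, the answer is yes, up to a factor of $4$, whenever the workers' contact times are independent with known distributions. In the usual exponential model, the number of copies per task needed for a constant ratio has order $\sqrt m$.

\subsection{Related Work}
Xiao \textit{et al.}~\cite{Xiao2015} and Zhang \textit{et al.}~\cite{Zhang2025} designed greedy algorithms for task assignment in MSNs. Chen~\cite{Chen2025} corrected the analysis in~\cite{Zhang2025} and bounded the ratio to the omniscient scheduler by
\[
\alpha\left(1+\frac{2n\,w_{max}}{\lambda_{min}\,w_{min}\sum_{i}\tau_i}\right).
\]
Here $\alpha$ is an offline approximation ratio, $w_i$ and $\tau_i$ are the weights and service times of the $n$ tasks, and $\lambda_{min}$ is the smallest meeting rate. This expression is unbounded as the tasks become short compared with the time between meetings. A sequel~\cite{Chen2026} treats unrelated workers offline and states a sharper online bound for identical workers. That bound charges the optimum an \emph{expected} contact time for every task, and it is constant when all rates are equal. By Theorem~\ref{thm:copylow} below, it does not carry over to an optimum that pays its realized contact times, which is the benchmark defined in~\cite{Chen2025} and used here.

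The closest work in technique concerns parallel search. Fraigniaud, Korman and Rodeh~\cite{Fraigniaud2016} showed that $k$ searchers who run the same randomized protocol independently lose a factor of exactly $4k^2/(k+1)^2$, asymptotically in the position of the target, against coordinated searchers. Korman and Rodeh~\cite{Korman2017} proved the upper bound, with an additive constant, for a randomly placed target. In our terms, these results concern unit tasks and a known number of workers without delays. Crashes are handled there by planning for the smallest possible number of survivors. We borrow their rule of sampling from a growing prefix of the tasks and the inverse-square weights of their lower bound. Our main result is that the same constant holds with arbitrary independent delays and arbitrary service times, against a benchmark that sees the delays. The constant $4$ and a sampling rate of $2/t$ also occur for min-sum set cover~\cite{Feige2004,Bansal2021}. For search in the plane, Feinerman \textit{et al.}~\cite{Feinerman2012} showed that not knowing the number of searchers costs a roughly logarithmic factor.

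In mobile networking, the benefit of copying a single message is well understood. With $m$ relays, two-hop flooding shortens the delay by a factor of order $\sqrt m$~\cite{Groenevelt2005}, and about $\sqrt m$ copies achieve this order~\cite{Neely2005}. Spray and Wait~\cite{Spyropoulos2005} gives a limited number of copies to the first nodes met. Our lower bound on the number of copies is this single-message effect. The upper bound must also deal with unequal rates and with weighted tasks that compete for the workers. Replication against stragglers has been studied in~\cite{Wang2014,Sun2016}, and Malewicz \textit{et al.}~\cite{Malewicz2006} bounded the duplicated work of processors that cannot communicate.

We also use two classical scheduling tools: a lower bound in the style of Eastman \textit{et al.}~\cite{Eastman1964}, and sequencing by independent random times, due to Schulz and Skutella~\cite{Schulz2002}. Comparing expectations with those of an omniscient player is the convention of prophet inequalities~\cite{Krengel1977}. Replacing a random capacity by its mean, as in Lemma~\ref{lem:exante}, is known in that area as an ex ante relaxation.

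\subsection{Our Contributions}
All ratios below are ratios of expected total weighted completion times, for workers of equal speed.

\begin{itemize}
\item For independent contact times with known distributions of finite mean, we give a $4$-competitive algorithm that fixes all task lists in advance and gives every task to every worker (Theorem~\ref{thm:four}). No online algorithm achieves a smaller constant for all $m$ and all such distributions (Theorem~\ref{thm:fourlow}). The lower bound uses two-point delays, and we do not determine the best constant for exponential ones.

\item For exponential meeting and feedback times with known rates and at most $r\le m$ copies per task, we show that the best online ratio lies between
\[
\max\left\{1,\frac{\sqrt m}{3r}\right\}
\qquad\text{and}\qquad
4+40\left(1+\frac{\sqrt m}{r}\right)\exp\left(-\frac{r^2}{64m}\right)
\]
(Theorems~\ref{thm:copylow} and~\ref{thm:copyup}). It is therefore $\Theta(1+\sqrt m/r)$.

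\item With unrestricted copies and no information about the contact times, we achieve the ratio $\max\{2,H_m\}$ for every realization of these times (Theorem~\ref{thm:harm}). No online algorithm beats $H_m-2$ on correlated contact times, even if it knows their joint distribution (Theorem~\ref{thm:harmlow}).
\end{itemize}

\subsection{Organization}
Section~\ref{sec:prelim} defines the model and proves two lemmas shared by all our algorithms. Section~\ref{sec:indep} treats independent contact times, Section~\ref{sec:copies} limits the number of copies, and Section~\ref{sec:unknown} treats unknown contact times. Section~\ref{sec:discussion} examines two changes to the model, and Section~\ref{sec:conclusion} concludes.

\section{Notation and Preliminaries}\label{sec:prelim}
The requester has indivisible tasks $s_1,\ldots,s_n$. Task $s_i$ has a required service time $\tau_i>0$ and a weight $w_i>0$. We number the tasks in Largest-Ratio-First order, so that $\rho_i=w_i/\tau_i$ is non-increasing.

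The requester first meets crowd worker $u_j$ at time $a_j\ge0$, and each result of $u_j$ reaches the requester after a feedback delay $b_j\ge 0$. These are the quantities $t_j$ and $t'_j$ in the online analysis of~\cite{Chen2025}. The \emph{total contact time} of $u_j$ is the random variable $e_j=a_j+b_j$, which we assume to have finite mean. The contact times are \emph{independent} if the $m$ pairs $(a_j,b_j)$ are independent. In the \emph{exponential model}, all $2m$ variables are independent, and $a_j$ and $b_j$ are exponential with rate $\lambda_j$.

\begin{defs}[Replicated schedule]
A replicated schedule gives each worker an ordered list of distinct tasks, so that every task appears in at least one list. Let $P_{ij}$ be the total service time of the list of $u_j$ up to and including $s_i$, with $P_{ij}=\infty$ if $s_i$ is absent. The completion time of $s_i$ and the cost of the schedule are
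\[
C_i=\min_{j}\,(e_j+P_{ij}),\qquad WCT=\sum_{i=1}^n w_iC_i .
\]
\end{defs}

With one copy of each task, this is the cost used in~\cite{Chen2025}. Let $WCT_{OPT}$ be the minimum cost for the realized vector $e=(e_1,\ldots,e_m)$. The omniscient scheduler needs no replication, because it can delete all but a best copy of each task without delaying anything.

An \emph{offline} algorithm fixes all lists in advance. An \emph{online} algorithm irrevocably chooses the list of $u_j$ at time $a_j$, using the first meetings and the returned results observed so far. Both may be randomized. Unless stated otherwise, both know the distribution of the contact times. An algorithm is \emph{$c$-competitive} on a class of instances if $E[WCT]\le c\,E[WCT_{OPT}]$ on every instance of the class.

We lay the tasks along a line. Let $x_0=0$ and $x_i=\tau_1+\cdots+\tau_i$, and let $\rho(x)=\rho_i$ for $x\in(x_{i-1},x_i]$. We write $z^+=\max\{z,0\}$. For a continuous, non-decreasing, unbounded function $G$ with $G(0)=0$, let $G^{-1}(x)=\min\{t:G(t)\ge x\}$ for $x>0$. Table~\ref{tab:notation} defines the remaining notation.

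\begin{table}[!ht]
\caption{Notation and Terminology}
\centering
\begin{tabular}{||c|p{4.9in}||}
\hline
$e_{min}$ & $\min_j e_j$.\\ \hline
$A(t)$ & $\sum_{j}(t-e_j)^+$, the most work whose results can be back by time $t$.\\ \hline
$T(x)$ & $A^{-1}(x)$, the time needed to get $x$ units of divisible work back.\\ \hline
$F$ & $\int_0^{x_n}\rho(x)T(x)\,dx$.\\ \hline
$N(t)$ & $\sum_j \Pr[e_j\le t]$, which is $0$ for $t<0$.\\ \hline
$\Phi(t)$ & $E[A(t)]=\int_{-\infty}^tN(y)\,dy$.\\ \hline
$W$, $M_n$ & $W=\sum_iw_i$ and $M_n=\sum_iw_i\tau_i$.\\ \hline
$H_m$ & $1+\frac12+\cdots+\frac1m$.\\ \hline
\end{tabular}
\label{tab:notation}
\end{table}

\begin{fact}\label{fact:basic}
Let $G$ be as above, let $f$ be integrable, and put $\rho_{n+1}=0$.
\begin{enumerate}
\item[(a)] $\int_0^XG^{-1}(x)\,dx=\int_0^\infty(X-G(t))^+dt$ for every $X>0$.
\item[(b)] $\int_0^{x_n}\rho(x)f(x)\,dx=\sum_{k=1}^n(\rho_k-\rho_{k+1})\int_0^{x_k}f(x)\,dx$, and all coefficients are non-negative.
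\item[(c)] $T(cx)\le c\,T(x)-(c-1)e_{min}$ for all $c\ge1$ and $x>0$.
\end{enumerate}
\end{fact}

Both sides of (a) are the area of $\{(x,t):t\ge 0,\ G(t)<x\le X\}$. Part (b) is summation by parts. Part (c) holds because $A$ is convex, so that $T$ is concave with $T(0+)=e_{min}$.

The first lemma adapts the bound of Eastman \textit{et al.}~\cite{Eastman1964} to contact times.

\begin{lem}\label{lem:opt}
For every vector $e$, we have $WCT_{OPT}\ge F+\frac12M_n$.
\end{lem}
\begin{proof}
Take an optimal schedule without replication, and let task $s_i$ occupy the interval $(C_i-\tau_i,C_i]$. The intervals of worker $u_j$ are disjoint and lie after $e_j$. Hence the intervals of $s_1,\ldots,s_k$ have total length at least $(x_k-A(t))^+$ after time $t$. Integrating over $t$ and using Fact~\ref{fact:basic}(a), we obtain
\[
\sum_{i\le k}\tau_i\left(C_i-\frac{\tau_i}{2}\right)\ge\int_0^{x_k}T(x)\,dx .
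\]
Multiply by $\rho_k-\rho_{k+1}$ and sum over $k$.
\end{proof}

All our algorithms order the lists by random keys.

\begin{defs}[Key rule]
A key rule specifies, for each $x>0$, a distribution $\Pr_x$ of a vector $(K_1,\ldots,K_m)$ of non-negative keys, such that
\begin{equation}\label{eq:feasible}
\int_0^\infty {\Pr}_x[K_j\le v]\,dx\le v\qquad\text{for all $j$ and all $v\ge0$.}
\end{equation}
To apply the rule, each task $s_i$ draws $x$ uniformly from $(x_{i-1},x_i]$ and then draws its keys $(K_{i1},\ldots,K_{im})$ from $\Pr_x$. The draws of different tasks are independent of each other and of the contact times.
\end{defs}

Writing $E_x$ for expectation when the keys follow $\Pr_x$, we have
\begin{equation}\label{eq:average}
\sum_iw_i\,E\Big[\min_j(e_j+K_{ij})\Big]=\int_0^{x_n}\rho(x)\,E_x\Big[\min_j(e_j+K_j)\Big]dx .
\end{equation}
The second lemma extends the argument of Schulz and Skutella~\cite{Schulz2002} to several copies.

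\begin{lem}\label{lem:keys}
Apply a key rule. Give each task $s_i$ to a non-empty set $B_i$ of workers that depends only on the keys of $s_i$ and on $a_1,\ldots,a_m$. Let each worker $u_j$ process its tasks in non-decreasing order of $K_{ij}$. Then
\[
E[WCT]\le M_n+\sum_iw_i\,E\Big[\min_{j\in B_i}(e_j+K_{ij})\Big].
\]
\end{lem}
\begin{proof}
Condition on all contact times and on the keys of $s_i$. This determines a worker $j\in B_i$ that minimizes $e_j+K_{ij}$, and its key $v=K_{ij}$. The keys of the other tasks keep their distributions. By~\eqref{eq:feasible}, the conditional expectation of $P_{ij}$ is at most
\[
\tau_i+\sum_{k\ne i}\tau_k\Pr[K_{kj}\le v]\le\tau_i+\int_0^{x_n}{\Pr}_x[K_j\le v]\,dx\le\tau_i+v .
\]
Since $C_i\le e_j+P_{ij}$, the lemma follows by removing the conditioning and summing with weights $w_i$.
\end{proof}

\section{Replicated Task Scheduling with Independent Contact Times}\label{sec:indep}
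In this section the contact times are independent and the number of copies is unrestricted.

\subsection{Offline Task Scheduling}
For $x>0$, define $\alpha(x)<\beta(x)$ by
\begin{equation}\label{eq:alphabeta}
\alpha(x)=\Phi^{-1}(2x),\qquad \int_{\alpha(x)}^{\beta(x)}\frac{2\,dv}{\Phi(v)}=1 .
\end{equation}
The number $\beta(x)$ exists because $\Phi(v)\le mv$. Let $g_x$ be the probability density that equals $2/\Phi(v)$ on $[\alpha(x),\beta(x)]$ and vanishes elsewhere.

The Random Key Scheduling (RKS) algorithm, shown in Algorithm~\ref{alg:rks}, draws its keys from these densities. Informally, after working for $v$ time units, a worker samples from the first $\Phi(v)/2$ units of work. When all contact times are zero, $\Phi(v)=mv$, and this is a continuous form of the search rule in~\cite{Fraigniaud2016}.

\begin{algorithm}[!ht]
\caption{The RKS Algorithm}
\begin{algorithmic}[1]
\FOR{$i=1,\ldots,n$}
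\STATE Draw $x$ uniformly from $(x_{i-1},x_i]$.
\STATE Draw $K_{i1},\ldots,K_{im}$ independently from the density $g_x$.
\ENDFOR
\STATE Give each worker $u_j$ all tasks, in non-decreasing order of $K_{ij}$.
\end{algorithmic}
\label{alg:rks}
\end{algorithm}

The algorithm draws $nm$ keys and sorts $m$ lists. It depends on the contact distributions only through $\Phi$. In the exponential model,
$\Phi(t)=\sum_j\big(t-\frac{2}{\lambda_j}+(t+\frac{2}{\lambda_j})\exp(-\lambda_jt)\big)$ for $t\ge0$.

If $g_x(v)>0$, then $x\le\Phi(v)/2$. Therefore $\int_0^\infty g_x(v)\,dx\le1$ for every $v$. Integrating over $v$ gives~\eqref{eq:feasible}, so RKS uses a key rule.

The next lemma is the main step of the analysis. Its proof deletes the early keys gradually and tracks how fast a bound on the expected completion time grows. It does not depend on the shape of $\Phi$.

\begin{lem}\label{lem:main}
For independent contact times and every $x>0$, the keys of RKS satisfy
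\[
E_x\Big[\min_j(e_j+K_j)\Big]\le2\alpha(x)+E[e_{min}].
\]
\end{lem}
\begin{proof}
Write $\alpha=\alpha(x)$, $\beta=\beta(x)$ and $Z=\min_j(e_j+K_j)$. For $v\in[\alpha,\beta]$, define
\[
f_v(t)=\exp\left(-\int_v^\beta\frac{2N(t-y)}{\Phi(y)}\,dy\right),\qquad V(v)=\int_0^{2\beta}f_v(t)\,dt .
\]
The variables $e_j+K_j$ are independent, so
\[
\Pr[Z>t]\le\exp\Big(-\sum_j\Pr[e_j+K_j\le t]\Big)=f_\alpha(t).
\]
Also $Z\le\beta+e_{min}$, because every key is at most $\beta$. Hence
\[
E[Z]=E[\min\{Z,2\beta\}]+E[(Z-2\beta)^+]\le V(\alpha)+E[e_{min}].
\]
It remains to prove $V(\alpha)\le2\alpha$.

Since $N\le m$ and $\Phi\ge2x$ on $[\alpha,\beta]$, the function $f_v(t)$ is Lipschitz in $v$, uniformly in $t$. Thus $V$ is Lipschitz, and for almost every $v$,
\[
V'(v)=\frac{2}{\Phi(v)}\int_0^{2\beta}N(t-v)f_v(t)\,dt .
\]
Let $\chi$ be the indicator function of $[0,V(v)]\subseteq[0,2\beta]$. Because $N$ is non-decreasing and $0\le f_v\le1$, we have
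\[
\big(N(t-v)-N(V(v)-v)\big)\big(f_v(t)-\chi(t)\big)\ge0\qquad\text{for } 0\le t\le2\beta .
\]
The functions $f_v$ and $\chi$ have the same integral over $[0,2\beta]$. Integrating the last inequality therefore gives
\begin{equation}\label{eq:ode}
V'(v)\ge\frac{2}{\Phi(v)}\int_0^{V(v)}N(t-v)\,dt=\frac{2\,\Phi(V(v)-v)}{\Phi(v)} .
\end{equation}

Let $D(v)=V(v)-2v$. Then $D(\beta)=0$, since $f_\beta=1$. Wherever $D(v)\ge0$, we have $\Phi(V(v)-v)\ge\Phi(v)$, so~\eqref{eq:ode} gives $D'(v)\ge0$ at almost all such points. If $D(\alpha)$ were positive, $D$ would be non-decreasing from $\alpha$ up to its first zero, which is impossible. Thus $V(\alpha)\le2\alpha$.
\end{proof}

We now compare $\alpha$, which is defined by the mean capacity, with the realized capacity.

\begin{lem}\label{lem:exante}
$\int_0^{x_n}\rho(x)\alpha(x)\,dx\le2E[F]-W\,E[e_{min}]$.
\end{lem}
\begin{proof}
The inverses of $\Phi/2$ and $A/2$ are $\alpha(x)$ and $T(2x)$. By Fact~\ref{fact:basic}(a) and Jensen's inequality, for every $X>0$,
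\[
\int_0^X\alpha(x)\,dx=\int_0^\infty\Big(X-\frac{\Phi(t)}2\Big)^+dt
\le E\left[\int_0^\infty\Big(X-\frac{A(t)}2\Big)^+dt\right]=E\left[\int_0^XT(2x)\,dx\right].
\]
Fact~\ref{fact:basic}(c) gives $T(2x)\le2T(x)-e_{min}$. Now apply Fact~\ref{fact:basic}(b) and $\int_0^{x_n}\rho(x)\,dx=W$.
\end{proof}

These lemmas give the competitive ratio of Algorithm~\ref{alg:rks}.

\begin{thm}\label{thm:four}
For independent contact times with known distributions of finite mean, and for arbitrary weights and service times,
\[
E[WCT_{RKS}]\le4\,E[WCT_{OPT}].
\]
\end{thm}
\begin{proof}
By~\eqref{eq:average} and Lemmas~\ref{lem:main} and~\ref{lem:exante},
\begin{equation}\label{eq:fluid}
\sum_iw_i\,E\Big[\min_j(e_j+K_{ij})\Big]\le 2\big(2E[F]-W\,E[e_{min}]\big)+W\,E[e_{min}]\le4E[F].
\end{equation}
Lemma~\ref{lem:keys} yields $E[WCT_{RKS}]\le M_n+4E[F]$. By Lemma~\ref{lem:opt}, this is at most $4E[WCT_{OPT}]$.
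\end{proof}

The keys are independent of the contact times. By averaging, every such instance also has one deterministic collection of lists with the same guarantee.

\subsection{A Matching Lower Bound}
The lower bound in~\cite{Fraigniaud2016} assumes that all searchers run the same protocol independently. Our requester may coordinate the lists freely. The following theorem shows that such coordination gains nothing in the limit when only a small random fraction of the workers respond quickly.

\begin{thm}\label{thm:fourlow}
For every $c<4$, there is an instance with unit service times and independent, identically distributed contact times on which no online algorithm is $c$-competitive, even with unrestricted copies.
\end{thm}
\begin{proof}
Let $k$ be a large integer, $m=n=k^2$, $\tau_i=1$ and $w_i=(k+i)^{-2}$. Let $a_j=0$. Independently, each worker is \emph{fast} ($b_j=0$) with probability $1/k$, and has $b_j=k$ otherwise. All lists are chosen at time $0$, before any result arrives. It therefore suffices to consider fixed lists.

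We first bound the optimum. We have $W\le1/k$ and $\sum_iiw_i\le\ln(k+1)$. Let $Q$ be the number of fast workers. If $Q\ge k-k^{2/3}$, dealing the tasks to the fast workers in turn gives $C_i\le1+i/Q$. By the Chernoff bound, the opposite event has probability at most $\exp(-k^{1/3}/2)$. In that event, giving one task to each worker costs at most $(k+1)W\le2$. Hence
\begin{equation}\label{eq:optlow}
E[WCT_{OPT}]\le\frac1k+\frac{\ln(k+1)}{k-k^{2/3}}+2\exp(-k^{1/3}/2)=(1+o(1))\frac{\ln k}{k}.
\end{equation}

Now fix the lists and a time $t\in[\ln k,\,k/\ln k]$, and put $y=kt/2$. Let $d_i$ be the number of workers with $P_{ij}\le t$, so that $\sum_id_i\le mt$. Only fast workers return results by time $t$. Thus $\Pr[C_i>t]=\exp(-\eta_i)$, where
\[
\eta_i=-d_i\ln\Big(1-\frac1k\Big),\qquad \sum_i\eta_i\le\frac{k^2t}{k-1}=\frac{2ky}{k-1}.
\]
The inequality $\exp(z)\ge1+z$ gives, for every $\eta\ge0$,
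\[
x^{-2}\exp(-\eta)\ge
\begin{cases}
y^{-2}\big(1+2\ln(y/x)\big)-y^{-2}\eta, & 0<x\le y,\\
x^{-2}-y^{-2}\eta, & x>y.
\end{cases}
\]
We use this with $\eta=\eta_i$ on the interval $[k+i,k+i+1)$, where $w_i\ge x^{-2}$. Integrating and summing over $i$, we obtain
\[
\sum_iw_i\Pr[C_i>t]\ge\frac1{y^2}\int_{k+1}^y\Big(1+2\ln\frac yx\Big)dx+\int_y^n\frac{dx}{x^2}-\frac{2k}{(k-1)y}.
\]
Both $(k+1)/y$ and $y/n$ tend to $0$ uniformly in $t$, and $\int_0^1(1-2\ln z)\,dz=3$. The right-hand side is therefore $(3+1-2-o(1))/y=(4-o(1))/(kt)$. Integration over $t\in[\ln k,k/\ln k]$ gives $E[WCT]\ge(4-o(1))(\ln k)/k$. Comparison with~\eqref{eq:optlow} completes the proof.
\end{proof}

\section{Replicated Task Scheduling with a Bounded Number of Copies}\label{sec:copies}
This section considers the exponential model and allows at most $r$ copies of each task, where $1\le r\le m$. The case $r=1$ is the online problem of~\cite{Zhang2025,Chen2025}. We begin with a lower bound, which needs only one task and rests on the two-hop delay estimate of~\cite{Groenevelt2005}. We include a short proof.

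\begin{thm}\label{thm:copylow}
In the exponential model with $m$ workers and at most $r$ copies per task, no online algorithm is $c$-competitive for $c<\sqrt m/(3r)$, even if all rates are equal.
\end{thm}
\begin{proof}
Take $\lambda_j=1$ and one task of weight $1$ and service time $\tau$. The function $f(t)=\Pr[e_{min}>t]=(1+t)^m\exp(-mt)$ satisfies $f(t)=-\frac{1+t}{mt}f'(t)$. For $t\ge1/\sqrt m$, we have $\frac{1+t}{mt}\le2/\sqrt m$. Splitting the integral of $f$ at $1/\sqrt m$ gives
\[
E[WCT_{OPT}]=\tau+\int_0^\infty f(t)\,dt\le\tau+\frac3{\sqrt m}.
\]
Fix $a_1,\ldots,a_m$ and the random bits of the algorithm. Let $B$ be the set of workers that receive the task in the run in which no result ever arrives. Then $|B|\le r$, and $B$ does not depend on the feedback delays. The actual run agrees with this run until the first result arrives, so $C_1\ge\min_{j\in B}b_j$. Hence $E[WCT]\ge1/r$. Let $\tau$ tend to $0$.
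\end{proof}

\subsection{Online Task Scheduling}
The Online Random Key Scheduling (ORKS) algorithm draws the keys of RKS and decides at each first meeting which copies to hand over. Let $\psi(z)=z-\ln(1+z)$, so that $\Pr[e_j>t]=\exp(-\psi(\lambda_jt))$. On $[0,\infty)$, the function $\psi$ is convex and increasing, $\psi(0)=0$, and
\begin{equation}\label{eq:psi}
(1-\exp(-z))^2\le2\psi(z)\le z^2 .
\end{equation}
These inequalities follow by integrating $(1-\exp(-z))\exp(-z)\le z/(1+z)\le z$.

Put $\gamma=r^2/(32m)$. Given the keys of task $s_i$, define
\begin{gather*}
h_i(t)=\sum_j\psi\big(\lambda_j(t-K_{ij})^+\big),\qquad \theta_i=h_i^{-1}(\gamma),\qquad\sigma_i=h_i^{-1}(1),\\
R_i=\big\{j:\ K_{ij}\le\sigma_i\ \text{ and }\ \lambda_j\sigma_i\ge1/\sqrt m\big\}.
\end{gather*}
Algorithm~\ref{alg:orks} splits the copies into two groups. The \emph{main} copies go to workers with $a_j+K_{ij}\le\theta_i$. For large $r$, these are likely to include the worker that minimizes $e_j+K_{ij}$. The \emph{reserve} copies go to the first workers met in $R_i$, and they limit the loss when the main copies miss that worker.

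\begin{algorithm}[!ht]
\caption{The ORKS Algorithm}
\begin{algorithmic}[1]
\STATE Draw the keys as in Algorithm~\ref{alg:rks}. Compute $\theta_i$ and $R_i$ and set $B_i^{main}=B_i^{res}=\emptyset$ for all $i$.
\FOR{each worker $u_j$, at its first meeting time $a_j$}
\FOR{$i=1,\ldots,n$}
\STATE If $a_j+K_{ij}\le\theta_i$ and $|B_i^{main}|<\lfloor r/2\rfloor$, add $j$ to $B_i^{main}$.
\STATE If $j\in R_i$ and $|B_i^{res}|<\lceil r/2\rceil$, add $j$ to $B_i^{res}$.
\ENDFOR
\STATE Give $u_j$ the tasks $s_i$ with $j\in B_i^{main}\cup B_i^{res}$, in non-decreasing order of $K_{ij}$.
\ENDFOR
\end{algorithmic}
\label{alg:orks}
\end{algorithm}

Let $B_i$ be the final set $B_i^{main}\cup B_i^{res}$, which has at most $r$ elements, and let
\[
\delta=10\left(1+\frac{\sqrt m}{r}\right)\exp\left(-\frac{r^2}{64m}\right).
\]

\begin{lem}\label{lem:thin}
In the exponential model, for any fixed keys of $s_i$, the set $B_i$ is non-empty and
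\[
E\Big[\min_{j\in B_i}(e_j+K_{ij})\Big]\le(1+\delta)\,E\Big[\min_{j}(e_j+K_{ij})\Big].
\]
\end{lem}
\begin{proof}
We drop the index $i$. Let $Z=\min_j(e_j+K_j)$, so that $\Pr[Z>t]=\exp(-h(t))$. The function $h$ is convex with $h(0)=0$ and $h(\sigma)=1$. Hence $E[Z]\ge\int_0^\sigma\exp(-t/\sigma)\,dt$, which gives $\sigma\le1.6\,E[Z]$.

\emph{Reserve copies.} By~\eqref{eq:psi}, a worker outside $R$ contributes at most $1/(2m)$ to $h(\sigma)=1$. Therefore $\sum_{j\in R}\psi(\lambda_j\sigma)\ge1/2$. In particular, $R$ and $B^{res}$ are non-empty. Let $Y=\min_{j\in R}e_j$. By convexity of $\psi$, we have $\Pr[Y>t]\le\exp(-t/(2\sigma))$ for $t\ge\sigma$. Thus
\[
E[Y^2]\le\sigma^2+\int_0^\infty2t\exp\Big(-\frac{t}{2\sigma}\Big)dt=9\sigma^2 .
\]
Let $Z'=\min_{j\in B^{res}}(e_j+K_j)$. If $|R|\le\lceil r/2\rceil$, then $B^{res}=R$ and $Z'\le\sigma+Y$. Otherwise $|B^{res}|\ge r/2$. In that case, either the worker that attains $Y$ belongs to $B^{res}$, or every member of $B^{res}$ is met before that worker and hence by time $Y$. Either way,
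\[
Z'\le\sigma+Y+\min_{j\in B^{res}}b_j .
\]
The set $B^{res}$ is determined by the first meeting times. Given these times, the last term is exponential with rate at least $r/(2\sigma\sqrt m)$. Its second moment is thus at most $8\sigma^2m/r^2$. For both sizes of $R$, Minkowski's inequality gives
\begin{equation}\label{eq:reserve}
\sqrt{E[(Z')^2]}\le4\sigma+\frac{2\sqrt2\,\sigma\sqrt m}{r}\le6.4\left(1+\frac{\sqrt m}{r}\right)E[Z].
\end{equation}

\emph{Main copies.} Let $Q$ be the number of workers with $a_j+K_j\le\theta$, and put $z_j=\lambda_j(\theta-K_j)^+$. By~\eqref{eq:psi} and the Cauchy--Schwarz inequality,
\[
E[Q]=\sum_j(1-\exp(-z_j))\le\sum_j\sqrt{2\psi(z_j)}\le\sqrt{2m\gamma}=\frac r4 .
\]
Since $Q$ is a sum of independent indicators and $r\le m$,
\[
\Pr[Q>r/2]\le2^{-r/2}E[2^Q]\le2^{-r/2}\exp(r/4)\le\exp(-r/32)\le\exp(-\gamma).
\]
Also $\Pr[Z>\theta]=\exp(-\gamma)$. The event $\mathcal E$ that $Q>r/2$ or $Z>\theta$ therefore has probability at most $2\exp(-\gamma)$. Outside $\mathcal E$, the worker that attains $Z$ receives a main copy. Consequently,
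\[
E\Big[\min_{j\in B}(e_j+K_j)\Big]\le E[Z]+E[Z'\mathbf 1_{\mathcal E}]\le E[Z]+\sqrt{2\exp(-\gamma)\,E[(Z')^2]} .
\]
The lemma follows from~\eqref{eq:reserve} and $6.4\sqrt2<10$.
\end{proof}

\begin{thm}\label{thm:copyup}
In the exponential model with known rates, Algorithm~\ref{alg:orks} uses at most $r$ copies of each task and is $4(1+\delta)$-competitive. Hence the best online ratio with $r$ copies is $\Theta(1+\sqrt m/r)$. For $0<\epsilon\le1$, the ratio $4+\epsilon$ is achievable with at most $\lceil8\sqrt{m\ln(80/\epsilon)}\,\rceil$ copies per task.
\end{thm}
\begin{proof}
The set $B_i$ depends only on the keys of $s_i$ and on the first meeting times. Lemmas~\ref{lem:keys} and~\ref{lem:thin} and inequality~\eqref{eq:fluid} give
\begin{equation}\label{eq:orks}
E[WCT_{ORKS}]\le M_n+4(1+\delta)E[F].
\end{equation}
By Lemma~\ref{lem:opt}, this is at most $4(1+\delta)E[WCT_{OPT}]$. Every ratio is at least $1$, so Theorem~\ref{thm:copylow} gives the matching order. For the stated number $r$ of copies, $4\delta\le80\exp(-r^2/(64m))\le\epsilon$. If this number exceeds $m$, we use RKS instead.
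\end{proof}

\section{Replicated Task Scheduling with Unknown Contact Times}\label{sec:unknown}
A requester may have no contact history, and workers who travel together have correlated delays. This section drops both the knowledge of the distributions and their independence. The number of copies is unrestricted.

The Harmonic Key Scheduling (HKS) algorithm is shown in Algorithm~\ref{alg:hks}. Each task ranks the workers at random, and its key at a worker is proportional to that worker's rank.

\begin{algorithm}[!ht]
\caption{The HKS Algorithm}
\begin{algorithmic}[1]
\FOR{$i=1,\ldots,n$}
\STATE Draw $x$ uniformly from $(x_{i-1},x_i]$ and an independent uniform permutation $\pi$ of $\{1,\ldots,m\}$.
\STATE Set $K_{ij}=x\,H_m\,\pi(j)/m$ for all $j$.
\ENDFOR
\STATE Give each worker $u_j$ all tasks, in non-decreasing order of $K_{ij}$.
\end{algorithmic}
\label{alg:hks}
\end{algorithm}

\begin{thm}\label{thm:harm}
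For every fixed vector of contact times, $E[WCT_{HKS}]\le\max\{2,H_m\}\,WCT_{OPT}$, where the expectation is over the keys.
\end{thm}
\begin{proof}
Since $E[1/\pi(j)]=H_m/m$, we have $\int_0^\infty\Pr_x[K_j\le v]\,dx=E\big[\frac{vm}{H_m\pi(j)}\big]=v$. Thus HKS uses a key rule.

Fix $x$ and put $y=H_mx$. Let $J=\{j:e_j<T(y)\}$ and $k=|J|$. The numbers $d_j=T(y)-e_j$, $j\in J$, sum to $y$. We have
\[
E_x\Big[\min_j(e_j+K_j)\Big]\le T(y)+f(d),\qquad\text{where } f(d)=E\left[\min_{j\in J}\Big(\frac{y\,\pi(j)}m-d_j\Big)\right].
\]
The function $f$ is concave and symmetric in its $k$ arguments. Averaging over all permutations of the arguments shows that $f(d)\le f(y/k,\ldots,y/k)$. The minimum of a uniform $k$-element subset of $\{1,\ldots,m\}$ has mean $(m+1)/(k+1)$. Since $k\le m$,
\[
f(d)\le\frac{y(m+1)}{m(k+1)}-\frac yk\le0 .
\]
By Fact~\ref{fact:basic}(c), $T(y)\le H_mT(x)$. Equation~\eqref{eq:average} and Lemma~\ref{lem:keys} now give $E[WCT_{HKS}]\le M_n+H_mF$. Lemma~\ref{lem:opt} completes the proof.
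\end{proof}

This ratio is optimal up to an additive constant. In particular, independence cannot be removed from Theorem~\ref{thm:four}.

\begin{thm}\label{thm:harmlow}
For every $m$, there is an instance with unit service times and a known joint distribution of contact times on which every online algorithm has $E[WCT]>(H_m-2)\,E[WCT_{OPT}]$.
\end{thm}
\begin{proof}
Let $\tau_i=1$, $w_i=i^{-2}$ and $a_j=0$. Order the workers uniformly at random, choose $k$ uniformly from $\{1,\ldots,m\}$, and let $J$ consist of the first $k$ workers. Set $b_j=0$ for $j\in J$ and $b_j=n$ otherwise. Dealing the tasks to the workers of $J$ in turn shows that
\[
E[WCT_{OPT}]\le\sum_i\frac1{i^2}\,E\Big[\frac ik+1\Big]\le\frac{H_nH_m}{m}+2 .
\]

As in Theorem~\ref{thm:fourlow}, it suffices to consider fixed lists. Appending tasks to a list delays nothing, so we may assume that every list contains all tasks. Then $C_i=\min_{j\in J}P_{ij}$. The numbers $q_i=\sum_j1/P_{ij}$ satisfy $\sum_iq_i=mH_n$.

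Consider a fixed set of $\ell\ge1$ workers. On average, $(m-\ell)/(\ell+1)$ workers precede its first member in the random order. So $J$ misses the set with probability $p_\ell=\frac{m-\ell}{m(\ell+1)}$, a formula that also holds for $\ell=0$. Sort the positions of $s_i$ as $P_{i(1)}\le\cdots\le P_{i(m)}$. The $\ell$th worker in this order is the first one that belongs to $J$ with probability
\[
p_{\ell-1}-p_\ell=\frac{m+1}{m\,\ell(\ell+1)}\ge\frac1{(\ell+1)^2}.
\]
Two applications of the Cauchy--Schwarz inequality give
\[
E[C_i]\ge\sum_{\ell=1}^m\frac{P_{i(\ell)}}{(\ell+1)^2}\ge\frac{(H_m-1)^2}{q_i}
\qquad\text{and}\qquad
\sum_i\frac1{i^2q_i}\ge\frac{H_n^2}{\sum_iq_i}=\frac{H_n}m .
\]
Hence $E[WCT]\ge(H_m-1)^2H_n/m$. As $n\to\infty$, the resulting lower bound on the ratio tends to $(H_m-1)^2/H_m>H_m-2$.
\end{proof}

\section{Results and Discussion}\label{sec:discussion}
The guarantees above are analytical, and we report no simulations. This section examines how they depend on two features of the model: the single feedback delay of each worker and the equal speeds.

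\subsection{Feedback at the Next Actual Meeting}
Following~\cite{Chen2025}, we have added the same delay $b_j$ to all results of $u_j$. Consider instead the \emph{Poisson model}. The meetings with the workers form independent Poisson processes of rates $\lambda_j$. A worker processes its list without pausing and reports each finished task at the next meeting. The omniscient scheduler knows all meeting times and may hand out tasks at any meeting, so it can fit tasks in just before a meeting occurs.

\begin{thm}\label{thm:poisson}
In the Poisson model with known rates, RKS is $5$-competitive and ORKS is $(5+4\delta)$-competitive.
\end{thm}
\begin{proof}
The keys and the first meeting times determine the lists. Condition on them and fix a task $s_i$. For the workers that hold $s_i$, the waiting times from $a_j+P_{ij}$ to the next meeting are independent and exponential with rates $\lambda_j$. So $C_i$ has the same distribution as in the exponential model. The expected costs are thus at most $M_n+4E[F]$ for RKS and the bound~\eqref{eq:orks} for ORKS, where $F$ refers to the exponential model. The optimum is at least $M_n$. It remains to show that its expectation is at least $E[F]$.

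Let $D_j(t)$ be the time between the first and the last meeting with $u_j$ in $[0,t]$, or $0$ if there is no meeting. The tasks that $u_j$ has reported by time $t$ have total service time at most $D_j(t)$. Given $a_j<t$, the time from the last meeting to $t$ is distributed as $\min\{b_j,t-a_j\}$. Hence $D_j(t)$ is distributed as $(t-a_j-b_j)^+$, and $\sum_jD_j(t)$ is distributed as $A(t)$ for each fixed $t$. For the omniscient schedule and every $k$, it follows that
\[
E\Big[\sum_{i\le k}\tau_iC_i\Big]\ge\int_0^\infty E\Big[\Big(x_k-\sum_jD_j(t)\Big)^+\Big]dt=E\left[\int_0^{x_k}T(x)\,dx\right].
\]
Multiply by $\rho_k-\rho_{k+1}$ and sum over $k$.
\end{proof}

\subsection{Unrelated Crowd Workers}
In~\cite{Chen2026}, the service time of a task may depend on the worker. Replication cannot give a constant ratio in that setting.

\begin{thm}\label{thm:unrelated}
For $m\ge2$ unrelated workers, no online algorithm is $c$-competitive for $c<m/4$, even with independent contact times and unrestricted copies.
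\end{thm}
\begin{proof}
Take $n=m-1$ tasks of unit weight, and let all $a_j=0$. Worker $u_m$ has $b_m=0$ and needs time $1$ for every task. For $i\le n$, worker $u_i$ needs time $1/(2n)$ for $s_i$ and time $n$ for any other task. Independently, $b_i=n$ with probability $1/n$, and $b_i=0$ otherwise.

Let $Q$ be the number of delayed workers. The omniscient scheduler gives $s_i$ to $u_i$ if $b_i=0$, and to $u_m$ otherwise. Its expected cost is at most $\frac12+E[Q(Q+1)/2]\le2$. An online algorithm fixes its lists at time $0$. Whenever $b_i=n$, it has $C_i\ge\min\{n,P_{im}\}$. Its expected cost is therefore at least $\frac1n(1+\cdots+n)=m/2$.
\end{proof}

\section{Concluding Remarks}\label{sec:conclusion}
In the exponential model, a requester who gives each task to one worker loses a factor of order $\sqrt m$ against an omniscient scheduler in the worst case. Allowing $r$ copies divides this loss by a factor of order $r$, until it becomes constant at about $\sqrt m$ copies.

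With unrestricted copies and workers of equal speed, the exponential assumption is not needed. The best ratio over all independent contact times with known distributions is exactly $4$, and lists fixed in advance attain it. For unknown or correlated contact times, the best ratio is $\ln m+O(1)$.

Two questions remain for future work. The first is the exact constant in the exponential model, where the first meeting times carry information that RKS ignores. The second concerns workers with different but task-independent speeds, a case that lies between Theorems~\ref{thm:four} and~\ref{thm:unrelated}.

\end{document}
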